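# On the Number of Gradients of Deep Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the lower bound of Montúfar, Pascanu, Cho and Bengio on the maximal number of linear regions of a deep rectifier network. The proof counts gradients. The last hidden layer evaluates a polynomial at consecutive integers, and its gradient records where the roots lie. Each earlier layer multiplies the entries of this gradient by powers of a large number. Regions are then told apart by arithmetic, with no need for hyperplane arrangements or connectivity arguments. This gives the bound for activation patterns at all admissible widths, and for linear regions whenever the last hidden layer is wider than the input. When these two widths are equal, the original construction can fall short. We repair this case in every input dimension greater than one, and show by a counterexample that it cannot be repaired in dimension one.

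## 1 Introduction

Networks of rectifier units compute piecewise linear functions, and the number of pieces is a standard way of comparing architectures. Following work of Pascanu et al. (2014), Montúfar et al. (2014, Theorem 4) gave the lower bound

$$
\beta=\Bigg(\prod_{l=1}^{L-1}\Big\lfloor \frac{n_l}{d}\Big\rfloor^{d}\Bigg)\sum_{j=0}^{d}\binom{n_L}{j} \tag{1}
$$

for the maximal number of linear regions of a network with $d$ inputs and hidden layers of widths $n_1,\dots,n_L\ge d$.

Their proof folds the input space onto a cube with zigzag functions. It places a hyperplane arrangement in general position inside the cube and counts its cells by the theorem of Zaslavsky (1975). A recursion then counts the preimages of the cells, and a lemma asserts that these lie in different linear regions. This last step is delicate, because two mirror images of a cell can join across a fold.

Zigzag functions also underlie the later constructions of Telgarsky (2015), Chen (2016) and Arora et al. (2018). Serra et al. (2018) define regions by activation patterns. They combine a better zigzag with the same arrangement count and obtain a larger bound for layers of width at least $3d$. Hanin and Rolnick (2019) point out that an inactive layer can merge activation regions, and show that generic weights separate most of them. Goujon et al. (2024) bound the number of distinct affine pieces of sawtooth networks with general piecewise linear activations. These last two works are the closest precedents for separating regions by their slopes.

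We keep the coordinatewise zigzags of Montúfar et al. and replace the rest of their argument. The network is built backwards from the output, and the induction is on a single number: the count of gradients without zero entries. One explicit polynomial replaces the arrangement count. One inequality replaces the recursion and the separation lemma. Nothing has to be fitted into a prescribed cube, since each fold is chosen after the layers that follow it.

The conclusion is also stronger, as the regions have pairwise different gradients, even for a scalar output. The whole argument is in Appendix A. Section 4 and Appendix B correct the boundary case $n_L=d$, which the original proof does not establish.

## 2 Rectifier Networks and their Gradients

This section introduces the quantity to be counted and states the two steps of the induction.

### 2.1 Definitions

Write $\sigma(t)=\max\{0,t\}$ and $[n]=\{1,\dots,n\}$. A *rectifier network* with $d$ inputs and hidden widths $(n_1,\dots,n_L)$ computes

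$$F=f_{\rm out}\circ\sigma\circ f_L\circ\cdots\circ\sigma\circ f_1 .$$

The *pre-activations* $f_l$, with values in $\mathbb R^{n_l}$, and the output map $f_{\rm out}$ are affine, and $\sigma$ acts entrywise. For lower bounds it suffices to consider scalar outputs.

A unit is *active* where its pre-activation is positive. A *pattern* of the network is a set of units that is the active set throughout some nonempty open set of inputs. As in Montúfar et al. (2014), a *linear region* is a full-dimensional maximal connected set on which $F$ is affine.

**Definition 1.** A vector $v\in\mathbb R^d$ is a *gradient* of $F$ if $\nabla F=v$ on some open ball. It is *full* if none of its entries is zero. The number of full gradients of $F$ is denoted by $\mathcal N(F)$.

A network has finitely many patterns and gradients. Balls with different gradients lie in different linear regions, so $F$ has at least as many linear regions as gradients. This remains true under each of the six definitions of a region compared by Stargalla et al. (2025).

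### 2.2 Shallow Networks

Read an input $x\in\mathbb R^d$ as the list of coefficients of a polynomial, and let the $i$-th unit evaluate that polynomial at $i$:

$$
q_x(t)=-1+x_1t+\dots+x_dt^d,\qquad G(x)=\sum_{i=1}^{n}\sigma\big((-2)^i\,q_x(i)\big). \tag{2}
$$

Since $q_x(i)$ is affine in $x$, this is a network with one hidden layer of width $n$.

**Lemma 2.** *The network (2) has at least $\sum_{j=0}^d\binom nj$ patterns, and at least that many gradients. If $n>d$, then $\mathcal N(G)\ge\sum_{j=0}^d\binom nj$.*

The sum counts the ways of choosing at most $d$ of the gaps between $0,1,\dots,n$ to hold a root. Such sign patterns are classical in the study of cyclic arrangements and alternating oriented matroids (see Björner et al., 1999). The factor $(-2)^i$ has two jobs. Its size makes the active set readable from the gradient, and its sign keeps some unit active when $n>d$.

### 2.3 Deep Networks

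Depth is added at the input end.

**Lemma 3.** *Let a network compute $G\colon\mathbb R^d\to\mathbb R$, and let $p_1,\dots,p_d$ be positive integers with product $P$. One can put a hidden layer of width $p_1+\dots+p_d$ in front of it so that the new network has at least $P$ times as many patterns and computes a function $F\colon\mathbb R^d\to\mathbb R$ with*

$$\mathcal N(F)\ge P\,\mathcal N(G).$$

The new layer passes each coordinate through a zigzag with slopes $-M,M^2,-M^3,\dots$. For large $M$, the order of magnitude of $\partial_jF$ reveals which segment of the $j$-th zigzag is in use.

## 3 The Lower Bound

We first follow the two lemmas on a small example, and then combine them.

### 3.1 Illustration of the Construction

For $d=1$ and $n=2$, Eq. (2) reads $G(x)=\sigma(2-2x)+\sigma(8x-4)$. Its slopes are $-2$, $6$ and $8$, and all three occur in $(-2,2)$. Three further rectifiers produce a zigzag $\phi$ that crosses this interval three times, with slopes $-10$, $100$ and $-1000$. By the chain rule, $G\circ\phi$ has the slopes

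$$20,\,-60,\,-80,\qquad -200,\,600,\,800,\qquad 2000,\,-6000,\,-8000 .$$

These nine numbers certify the nine regions that (1) requires for widths $(3,2)$. We never have to ask which regions are adjacent.

### 3.2 Formal Result

**Theorem 4.** *Let $n_1,\dots,n_L\ge d\ge1$, and let $\beta$ be given by (1). Consider rectifier networks with $d$ inputs, hidden widths $(n_1,\dots,n_L)$ and one output.*

*(a) Some such network has at least $\beta$ patterns.*

*(b) Unless $d=n_L=1$, some such network has at least $\beta$ gradients, and hence at least $\beta$ linear regions.*

*In both parts, each factor $\lfloor n_l/d\rfloor^d$ may be replaced by any product of $d$ positive integers with sum $n_l$.*

Part (a) is the theorem of Montúfar et al. with regions understood as activation regions. Part (b) is their theorem under their own definition, and Proposition 6 shows that its exception cannot be removed. The last sentence covers the refinement in their appendix, which makes use of the remainder units.

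## 4 Narrow Last Layers

When $n_L=d$, a last layer in general position is entirely inactive on an unbounded cone. Copies of this cone join across folds. As a result, the construction of Montúfar et al. for widths $(pd,d)$ has at most $(2^d-\frac12)p^d+O(p^{d-1})$ linear regions, whereas $\beta=2^dp^d$ (see Appendix B).

For $d\ge2$ the loss can be recovered by tilting the parallel hyperplanes of the preceding layer, so that they cross and create new cells.

**Proposition 5.** *Let $d\ge2$, and let $p_1,\dots,p_d$ be positive integers with sum $n$ and product $P$. Some network with $d$ inputs and hidden widths $(n,d)$ computes a function $F$ with $\mathcal N(F)\ge2^dP$.*

This repair is the only place where we use the classical cell count for arrangements. On the line there is nothing to tilt, and the bound itself fails.

**Proposition 6.** *A network with one input, hidden widths $(p,1)$ and any number of outputs has at most $(3p+5)/2$ linear regions. For $p\ge6$ this is less than $\beta=2p$.*

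For example, widths $(6,1)$ allow at most $11$ linear regions, while (1) gives $12$. This is consistent with Chen (2016), whose sharp result for one input also assumes $n_L\ge2$.

## 5 Conclusions and Outlook

For $n_L>d$, the bound (1) follows from two elementary facts: the roots of a polynomial can be prescribed, and numbers of different orders of magnitude are different. Counting full gradients makes these facts into an induction. It also exposes the obstruction at $n_L=d$, since no fold can make the copies of a zero gradient distinct.

The weights were chosen to make verification easy, and they grow quickly. It would be interesting to know how many well-separated gradients are attainable with bounded weights.

## A Counting Gradients

**Proof of Lemma 2.** For each $S\subseteq[n]$ with $|S|\le d$, choose $x$ such that

$$q_x(t)=-\prod_{s\in S}\Big(1-\frac{t}{s-1/2}\Big).$$

The sequence $q_x(0),\dots,q_x(n)$ starts at $-1$, has no zeros, and changes sign from $s-1$ to $s$ exactly when $s\in S$. Hence the active set $A=\{i\in[n]:(-1)^iq_x(i)>0\}$ is constant near $x$ and determines $S$. Near $x$,

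$$\partial_jG=\sum_{i\in A}(-2)^i\,i^j\qquad(j\in[d]).$$

For fixed $j$, each number $2^ii^j$ exceeds the sum of its predecessors. So different sets $A$ give different sums, and only $A=\emptyset$ gives zero. Finally, $A=\emptyset$ forces a sign change at every step, that is, $S=[n]$. This is impossible when $n>d$. ∎

**Proof of Lemma 3.** Choose $R$ so that every gradient and pattern of the given network occurs on an open subset of $(-R,R)^d$. Choose $M>1$ larger than $|v_j/v'_j|$ for all its full gradients $v,v'$ and all $j$. Put $a_0=t_0=0$, and for $k\geq1$ put $a_k=(-M)^k$ and $t_k=t_{k-1}+2R/M^k$. Define

$$
\phi_p(t)=R+\sum_{k=1}^{p}(a_k-a_{k-1})\,\sigma(t-t_{k-1}),\qquad
\Phi(x)=\big(\phi_{p_1}(x_1),\dots,\phi_{p_d}(x_d)\big). \tag{3}
$$

On $I_k=(t_{k-1},t_k)$, for $k\in[p]$, the function $\phi_p$ has slope $(-M)^k$ and runs from one end of $(-R,R)$ to the other. The function $F=G\circ\Phi$ needs one new layer of $p_1+\dots+p_d$ units, because the affine combinations in (3) can be absorbed into the first pre-activation of $G$.

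Each of the $P$ boxes $I_{k_1}\times\dots\times I_{k_d}$, with $k_j\in[p_j]$, is mapped affinely onto $(-R,R)^d$. So for every full gradient $v$ of $G$, the function $F$ has the full gradient

$$\big((-M)^{k_1}v_1,\dots,(-M)^{k_d}v_d\big).$$

If $(k,v)$ and $(k',v')$ give the same vector, then for every $j$

$$M^{-1}<M^{k_j-k'_j}=|v'_j/v_j|<M .$$

Thus $k=k'$, and then $v=v'$.

As for patterns, exactly the first $k_j$ units of the $j$-th group are active on the box indexed by $k$, and every old pattern occurs within that box. ∎

**Proof of Theorem 4.** For $l<L$, write $n_l$ as a sum of $d$ positive integers. To obtain (1), take each of them to be at least $\lfloor n_l/d\rfloor$. Start from Lemma 2 with $n=n_L$, and apply Lemma 3 for $l=L-1,\dots,1$. This proves (a), and it proves (b) when $n_L>d$ or $L=1$.

In the remaining case, $n_L=d\ge2$ and $L\ge2$, take the last two layers from Proposition 5 and apply Lemma 3 for $l=L-2,\dots,1$. ∎

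## B Last Layers of Width $d$

**The loss in the original construction.** For widths $(pd,d)$, the first layer of Montúfar et al. cuts $\mathbb R^d$ into $(p+1)^d$ boxes, and the second cuts each box into at most $2^d$ convex pieces. A grid of $p^d$ cubes is folded onto $[0,1]^d$, with neighbors mapped as mirror images.

The set where all $d$ last pre-activations are negative is an unbounded open convex cone that meets $[0,1]^d$. It therefore meets the relative interior of a facet. At least $p^{d-1}\lfloor(p-1)/2\rfloor$ disjoint pairs of neighboring cubes share a preimage of that facet, and in each pair the two copies of the cone lie in one linear region. This leaves at most $2^d(p+1)^d-p^{d-1}\lfloor(p-1)/2\rfloor$ linear regions, which is the estimate stated in Section 4.

**Proof of Proposition 5.** We use the following classical fact (Buck, 1943; Zaslavsky, 1975). Suppose $n\ge d$ hyperplanes in $\mathbb R^d$ are in general position, meaning that any $d$ meet in exactly one point and no $d+1$ meet. Then they cut out $\sum_{j=0}^d\binom nj$ open cells.

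Here this number exceeds $2P$. Indeed, split $[n]$ into groups of sizes $p_1,\dots,p_d$ and put $m=p_1+p_2$. The number of subsets with at most two elements in the first two groups together, and exactly one in each other group, is

$$\Big(1+m+\binom m2\Big)p_3\cdots p_d>\frac{m^2}{2}\,p_3\cdots p_d\ge2P .$$

*First layer.* Write the map (3), with $R=1$ and $M=2$, as $\Phi(x)=V\sigma(Wx+b)+c$. It has a zero in each of its $P$ boxes. These zeros have distinct nonempty active sets, no pre-activation vanishes at them, and near each of them $\Phi$ is an invertible affine map. Each zero solves a nonsingular linear system and satisfies strict inequalities, so $P$ such zeros persist under small changes of $W,b,c$.

Perturb $W,b$ so that the $n$ hyperplanes of the layer are in general position. There are now at least $2P+1$ cells, each with its own active set. So we can pick points $z_1,\dots,z_P$ in $P$ further cells with nonempty active sets. Perturb $c$ so that $\Phi_1(z_r)\ne0$ for all $r$.

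*Second layer.* For $\varepsilon>0$, take the pre-activations

$$\Phi_1,\quad \varepsilon\Phi_2-\Phi_1,\quad\dots,\quad\varepsilon\Phi_d-\Phi_1 .$$

They form affine coordinates centered at each of the $P$ zeros, so all $2^d-1$ nonempty active sets occur near each zero. For small $\varepsilon$, the active set at each $z_r$ is $\{1\}$ or $\{2,\dots,d\}$. We thus have $(2^d-1)P+P=2^dP$ inputs at which no pre-activation vanishes. Their active sets in the two layers form distinct pairs $(A,B)$, with $A$ and $B$ both nonempty.

*Gradients.* We finish with a genericity argument like that of Hanin and Rolnick (2019). Let $U$ be the weight matrix of the second layer and $w$ the vector of output weights. At the input with pair $(A,B)$,

$$\partial_jF=\sum_{(i,k)\in A\times B}w_k\,U_{ki}\,W_{ij}.$$

For each $j$, these are nonzero polynomials in the entries of $w,U,W$, and different pairs give different polynomials. A finite product of nonzero polynomials cannot vanish on an open set. Hence an arbitrarily small change of the weights makes their values nonzero and pairwise different. Such a change preserves the active sets at the chosen inputs, so $\mathcal N(F)\ge2^dP$. ∎

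**Proof of Proposition 6.** The output is an affine function of $\sigma\circ f$, where $f\colon\mathbb R\to\mathbb R$ is continuous and piecewise affine with at most $p$ breakpoints. As in Chen (2016), we count the breakpoints that the last rectifier removes and creates. Let $m$ be the number of breakpoints of $f$ in the open set $D=\{f<0\}$, and let $z$ be the number of boundary points of $D$. Then $\sigma\circ f$ has at most $p-m+z$ breakpoints.

Each boundary point of $D$ is the unique zero of a nonconstant affine piece of $f$, so $z\le p+1$. Each bounded component of $D$ contains a breakpoint, and the unbounded components contribute at most two boundary points in total, so $z\le2m+2$. Averaging the two inequalities gives $z\le m+(p+3)/2$. The number of linear regions is therefore at most

$$p-m+z+1\le\frac{3p+5}{2}. \qquad ∎$$
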